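# When Feature Learning Is Loss-Blind: Quantile Networks Beyond the Interpolation Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with one head per quantile level describes uncertainty only if its heads differ. For ridge-penalized heads on features of full row rank, a recent theorem shows that two heads coincide exactly when both interpolate. With Gaussian features and standardized responses, this happens up to a weight decay of order $(n\sqrt{\log n})^{-1}$. We locate the boundary when the features are trained together with the heads, with no condition on the learned features. For ReLU networks of every depth $D\ge2$ and every width, with sub-Gaussian inputs of dimension $p\gg n\log^2n$, all heads of every global minimizer are identical up to a weight decay of order $n^{-1/D}$, and this order is sharp. Interpolation ends earlier, by a factor of order $\sqrt{\log n}$ for normal responses, at a boundary set by the mean of the levels. For a central prediction interval, we obtain the exact constant at every depth and the limiting coverage above it. For the 80% interval with normal responses and $D\ge3$, the optimal network either gives an interval of zero width or ignores its input.

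## 1 Introduction

Prediction intervals are often built by training a network with several linear heads, each under the check loss $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$ of its own level. The heads share a trunk, and weight decay acts on all layers. If training returns the same head for every level, each interval has zero width.

Anonymous (2027) characterized this failure for features of full row rank. The ridge fit at level $\tau$ is the minimum-norm interpolant exactly when the penalty is at most a closed-form boundary $\bar\lambda_c(\tau)$, and two levels share a fit exactly when both interpolate (Theorems 1–3 and Proposition 46 there). For Gaussian features with $n/p\to0$ and response scale $s$, the boundary is asymptotic to $\{\tau\wedge(1-\tau)\}/(s\sqrt{2\log n})$ (Theorems 4 and 5). Corollary 2 of that paper carries the criterion over to trained networks whose learned features have rank $n$. It does not say whether weight decay permits such features, and its boundary can be computed only after training.

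We determine the boundary at global minimizers of the full training objective. The rank condition turns out to fail, and the equivalence of coincidence and interpolation fails with it. Features of full row rank force equal heads to share one subgradient vector. A trained trunk keeps only one nonconstant feature direction, so the heads can exchange subgradient mass in the remaining directions. A condition on every observation is then replaced by a condition on an average.

There are three groups of results. First, we give an exact criterion for equal heads that contains the fixed-feature criterion as its depth-one case, and a certificate for ReLU networks of any depth.

Second, we find the order of the boundary for every depth and every set of levels. In the summed-loss parameterization it is $n^{1-1/D}s^{1-2/D}$. We also find the separate boundary at which interpolation ends, including its constant.

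Third, we obtain the exact constant for equal heads in two cases: central intervals at every depth, and arbitrary levels at large depth. For central intervals we also derive the coverage above the boundary.

Several lines of work are related. Bai et al. (2021) and Gibbs et al. (2025) study the coverage bias of linear quantile regression, and the persistence of interpolation at positive penalties is a case of exact regularization (Friedlander & Tseng, 2008). Ergen & Pilanci (2021) solve regularized networks by duality for whitened inputs, and Frei et al. (2023) prove a low-rank bias for two-layer classifiers on nearly orthogonal inputs. Shenouda et al. (2024) show that weight decay makes outputs share neurons, and Chao et al. (2021) use nuclear norms in multitask quantile regression. Ziyin & Ueda (2022) prove that deep linear networks under squared loss jump to the zero solution as weight decay grows. These works do not address equality of quantile heads.

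Section 2 treats fixed designs, Section 3 random inputs, and Section 4 coverage. Section 5 discusses the scope, and Appendix A contains the proofs.

## 2 Loss-blindness: transfers, the exact criterion, and a certificate

Write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_*$ for the Frobenius, operator, and nuclear norms. Let $X\in\mathbb R^{n\times p}$ have rank $n$ and rows $x_i^\top$, and let $y\in\mathbb R^n$ be nonconstant. Put $K=XX^\top$ and $\Pi=I_n-\mathbf 1_n\mathbf 1_n^\top/n$. Fix $L\ge2$ levels $0<\tau_1<\dots<\tau_L<1$ with mean $\bar\tau$.

The activation is $\sigma(u)=\max(u,\sigma_0u)$ with $\sigma_0\in[0,1]$, which covers the ReLU, the leaky ReLU, and the identity. A network of depth $D$ is
$$\phi_0(x)=x,\qquad \phi_k(x)=\sigma\{W_k^\top\phi_{k-1}(x)+d_k\}\quad(k<D),\qquad f(x)=W_D^\top\phi_{D-1}(x)+d_D\in\mathbb R^L.$$
The hidden widths are arbitrary positive integers and may depend on $n$. Let $U$ and $F$ have rows $\phi_{D-1}(x_i)^\top$ and $f(x_i)^\top$. Training minimizes
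$$\mathcal L+\frac\lambda2\sum_{k=1}^D\|W_k\|_F^2,\qquad \mathcal L=\sum_{\ell=1}^L\sum_{i=1}^n\rho_{\tau_\ell}(y_i-F_{i\ell}),\tag{1}$$
with unpenalized biases. For the averaged loss, the weight decay is $\lambda/n$. Depth one is the fixed-feature estimator.

The *size* of a network is $R=\prod_k\|W_k\|_F$. A network is *loss-blind* if the columns of $W_D$ are equal and the entries of $d_D$ are equal. It is *constant* if every $W_k$ is zero.

Because $\sum_\ell\rho_{\tau_\ell}=L\rho_{\bar\tau}$, the natural candidate for a common head is a ridge fit at the mean level. For $\kappa>0$, let $(\alpha_\kappa,\beta_\kappa)$ minimize $\sum_i\rho_{\bar\tau}(y_i-\alpha-x_i^\top\beta)+\kappa\|\beta\|_2^2/2$, and let $e$ be its residual vector. Optimality means that a vector $g$, necessarily unique, satisfies
$$g_i\in\partial\rho_{\bar\tau}(e_i),\qquad \mathbf 1_n^\top g=0,\qquad X^\top g=\kappa\beta_\kappa.\tag{2}$$
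Since $y$ is nonconstant, $\beta_\kappa\ne0$. Put
$$\mu=\kappa\|\beta_\kappa\|_2,\qquad z=\frac{\Pi X\beta_\kappa}{\|\Pi X\beta_\kappa\|_2},\qquad R_\kappa=\sqrt L\,\|\beta_\kappa\|_2,\qquad \mathcal L_\kappa=L\sum_i\rho_{\bar\tau}(e_i).$$
The denominator of $z$ is nonzero because $g^\top\Pi X\beta_\kappa=\kappa\|\beta_\kappa\|_2^2$.

Let $a_c=K^{-1}(y-\alpha\mathbf 1_n)$, with $\alpha$ chosen so that $\mathbf 1_n^\top a_c=0$. The boundary of Anonymous (2027) is $\bar\lambda_c(\tau)=\max\{\kappa:\kappa a_c\in[\tau-1,\tau]^n\}$. Put $\bar\kappa=\bar\lambda_c(\bar\tau)$. By (2), $e=0$ exactly when $\kappa\le\bar\kappa$, and then $g=\kappa a_c$. Write $R_0$ for the value of $R_\kappa$ on this range.

We call $H\in\mathbb R^{n\times L}$ a *transfer* at $\kappa$ if
$$H\mathbf 1_L=0,\qquad H^\top\mathbf 1_n=H^\top z=0,\qquad g_i+H_{i\ell}\in\partial\rho_{\tau_\ell}(e_i)\quad\text{for all }i,\ell.$$

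**Theorem 1.** *Assume one of the following.*

- *(a) $D=1$ and $\lambda=\kappa$.*
- *(b) $D=2$, $\lambda=\kappa R_\kappa$, the width is at least $L$, and either $\sigma$ is the identity or $K=I_n$.*

*Then (1) has a loss-blind global minimizer with fitted values $\alpha_\kappa\mathbf 1_n+X\beta_\kappa$ if and only if some transfer satisfies*
$$\|X^\top H\|_{\rm op}\le(D-1)\lambda.$$
*For these architectures, every nonconstant loss-blind global minimizer has such fitted values for some $\kappa$ related to $\lambda$ as stated.*

At depth one the criterion forces $H=0$. Zero is a transfer exactly when $e=0$ and $g\in[\tau_L-1,\tau_1]^n$, that is, when $\lambda\le\min_\ell\bar\lambda_c(\tau_\ell)$. This recovers the earlier dichotomy.

Five observations show what one hidden layer changes. Take $X=I_5$, $y=(-8,-1,0,1,8)^\top$, and the levels $1/4$ and $3/4$. Then $g$ is $\kappa y$ clipped to $[-1/2,1/2]$. Depth one requires $\max_i|g_i|\le1/4$, or $\lambda\le1/32$. At depth two it suffices that the *mean* of $|g_i|$ is at most $1/4$: take $H=(-h,h)$ with $h_i=|g_i|\vee m-1/4$, where $m\ge0$ centers $h$. This covers every $\lambda\le\sqrt{17}/4$. At the endpoint the common fit is $(-4,-1,0,1,4)^\top$, which does not interpolate.

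Nonlinear trunks on general inputs require more. Put $\theta=1/\|K\|_{\rm op}$. We call $\kappa$ *certified* if there is a transfer $H$ such that

- (C1) $\|H\|_{\rm op}^2<\theta L\mu^2$;
- (C2) $g_ig_j/\mu^2\le\theta(z_iz_j+1/n)$ for all $i\ne j$;
- (C3) some $i$ satisfies $\tau_\ell-1<g_i+H_{i\ell}<\tau_\ell$ for all $\ell$.

**Theorem 2.** *Let $D\ge2$ and let $\kappa$ be certified. Every network satisfies*
$$\mathcal L\ge\mathcal L_\kappa+\kappa R_\kappa(R_\kappa-R).\tag{3}$$
*Every global minimizer of (1) with $R=R_\kappa$ is loss-blind, has fitted values $\alpha_\kappa\mathbf 1_n+X\beta_\kappa$, and has $\operatorname{rank}U\le2$.*

The certificate involves neither the depth, the widths, nor the learned features. Condition (C2) makes a certain matrix a graph Laplacian, whose quadratic form cannot be increased by a 1-Lipschitz map. One inequality therefore controls all hidden layers.

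## 3 The boundary under random inputs

Assume that the pairs $(x_i,y_i)$ are independent and identically distributed, and that:

- the coordinates of $\sqrt p\,x_i$ are independent and centered, with unit variance and uniformly bounded sub-Gaussian norms;
- $(y_i-\mathbb Ey_i)/s$ has the law of a fixed sub-Gaussian variable $Z$ with unit variance, an even and everywhere positive density, and distribution function $\Phi$.

The scale $s$ may vary with $n$, and $y_i$ may depend on $x_i$ in any way. The Gaussian model of Anonymous (2027) is a special case. The depth and the levels are fixed, and all limits are taken as $n\to\infty$.

Define the normalized penalty
$$\Lambda=\frac{\lambda}{(nL)^{1-1/D}s^{1-2/D}},$$
and the constants
$$v_0=\frac1L\sum_\ell\min_a\mathbb E\rho_{\tau_\ell}(Z-a),\qquad V_0(r)=\inf_{\operatorname{Var}\psi(Z)\le r^2}\mathbb E\rho_{\bar\tau}\{Z-\psi(Z)\},\qquad \Lambda_+=\frac2D\sup_{0<r\le1}\frac{v_0-V_0(r)}{r^{2/D}}.$$
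Our main result locates both the end of loss-blindness and the end of interpolation.

**Theorem 3.** *Let $D\ge2$ and $n\log^2n/p\to0$. Then $\Lambda_+<\infty$, and there is a constant $\Lambda_-\in(0,\Lambda_+]$ such that, for every $\eta>0$, the following hold with probability tending to one, simultaneously for all $\lambda>0$.*

- *(i) If $\Lambda\le\Lambda_--\eta$, every global minimizer is loss-blind, has the fitted values of a ridge fit at level $\bar\tau$, and has $\operatorname{rank}U\le2$.*
- *(ii) If $\Lambda\ge\Lambda_++\eta$, no global minimizer is loss-blind.*
- *(iii) Every global minimizer has $\mathcal L=0$ if $\Lambda\le(1-\eta)s\bar\kappa$, and none does if $\Lambda\ge(1+\eta)s\bar\kappa$.*
- *(iv) If $D\ge D_0$, where $D_0$ depends only on the levels and the law of $Z$, then every global minimizer is loss-blind or constant, and one may take $\Lambda_-=\Lambda_+$.*

*Moreover, $s\bar\kappa\to0$ in probability. For normal $Z$, $s\bar\kappa\sqrt{2\log n}\to\bar\tau\wedge(1-\bar\tau)$ in probability.*

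At depth one, $\Lambda=\lambda s$, and under Gaussian features all heads coincide only while $\Lambda$ is of order at most $(\log n)^{-1/2}$. With hidden layers they coincide until $\Lambda$ is of order one. Between the boundaries in (iii) and (i), the heads are exactly equal although they do not interpolate. Part (iii) also shows that an extreme level does not stop interpolating at its own boundary, because the mean level decides for all heads. Since $\operatorname{rank}U\le2$, the minimizers in (i) are not covered by the rank condition of Anonymous (2027).

## 4 Coverage above the boundary

The coverage of head $\ell$ is $\mathbb P_*\{y_*\le f_\ell(x_*)\}$, where $\mathbb P_*$ refers to an independent test pair given the training sample.

We begin with the ridge fit. Let $\operatorname{clip}_\kappa$ be the projection onto $[(\bar\tau-1)/\kappa,\bar\tau/\kappa]$, with $\operatorname{clip}_0$ the identity. Let $a_\kappa$ be the unique root of $\mathbb E\operatorname{clip}_\kappa(Z-a)=0$.

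**Proposition 1.** *If $n/p\to0$ and $s\kappa_n\to\kappa\in[0,\infty)$, the coverage of the ridge fit with penalty $\kappa_n$ converges in probability to $\Phi(a_\kappa)$. The same holds for any network of size $R_{\kappa_n}$ whose heads all have these fitted values.*

Here $\bar\tau$ can be any level, and $a_0=0$. Thus the coverage limit $1/2$, which Anonymous (2027) proved below the boundary, persists for fixed features whenever $s\kappa_n\to0$.

Now take the two levels $\tau<1/2$ and $1-\tau$. For $t>0$, define
$$q(t)=\min\Big\{q\ge0:\frac1t\int_q^{q+t}(1-\Phi)\le\tau\Big\},\qquad f_t(y)=\operatorname{sign}(y)\,[\{|y|-q(t)\}^+\wedge t],$$
$$r(t)=\{\mathbb Ef_t(Z)^2\}^{1/2},\qquad v(t)=\tau q(t)+\int_{q(t)+t}^\infty(1-\Phi),\qquad c(t)=\frac{r(t)}{2t}.$$
Extend these continuous functions to $[0,\infty]$ by limits. Then $v(0)=v_0$ and $c(0)=\sqrt{\tau/2}$, and $r$ increases strictly from $0$ to $1$. The half-width $q$ decreases strictly from $\Phi^{-1}(1-\tau)$ to zero on $[0,t_*]$ and vanishes afterwards, where $t_*>0$ solves $\int_0^{t_*}(1-\Phi)=\tau t_*$. Put
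$$J_\Lambda(t)=v(t)+\frac{\Lambda D}2r(t)^{2/D},\qquad \Lambda_*=\sup\{\Lambda>0:J_\Lambda\text{ has a minimizer in }[t_*,\infty]\}.$$

**Theorem 4.** *Let $D\ge2$ and $n/p\to0$, and let the normalized penalty converge to $\Lambda\in(0,\infty)$.*

- *(i) If $\Lambda<\Lambda_*$ and $n\log^2n/p\to0$, then with probability tending to one every global minimizer is loss-blind.*
- *(ii) If $\Lambda>\Lambda_*$, then with probability tending to one none is.*
- *(iii) If $J_\Lambda$ has a unique minimizer $t$, as it does for all but countably many $\Lambda$, the two coverages converge in probability to $\Phi\{-q(t)\}$ and $\Phi\{q(t)\}$, uniformly over global minimizers.*

*For $D=2$, $\Lambda_*=c(t_*)$.*

The limiting interval undercovers unless $t=0$, which is the limit of a network that ignores its input. The pair $f_t\mp q(t)$ has the form of a $\nu$-support vector regression tube with $\nu=2\tau$ (Schölkopf et al., 2000), whose range of widths is studied by Chang & Lin (2002). That method imposes parallel heads, whereas here they result from weight decay.

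**Corollary 1.** *In Theorem 4, let $Z$ be normal, $\tau=0.1$, and $n\log^2n/p\to0$. To three decimals, $\Lambda_*=0.125$ for $D=2$, and $D\Lambda_*=0.351$ for $D\ge3$. For $D\ge3$ and every $\Lambda$, with probability tending to one every global minimizer is loss-blind or constant.*

At depth two, $t=0$ once $\Lambda>c(0)\approx0.224$. The penalties that give neither zero width nor a trivial limit thus span a factor of about $1.8$. With two or more hidden layers, this range is empty.

## 5 Discussion

For fixed features, escaping interpolation is enough to separate the quantile levels. For trained features it is not: the heads remain equal up to a weight decay of order $n^{-1/D}$. Anonymous (2027) observed trained heads with coverage near one half at weight decays above the boundary computed from the learned features. Our results suggest a mechanism for this, but they do not cover those experiments, whose inputs have low dimension.

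The theorems concern global minimizers with unpenalized biases and say nothing about the path of an optimizer. Exact equality of the heads is proved for $p\gg n\log^2n$, whereas the coverage limits need only $p\gg n$. As in the earlier Gaussian analysis, these isotropic inputs are too high-dimensional for the signal to be learned. For level sets other than a central pair and $D<D_0$, we determine the order of the boundary but not its constant.

## A Proofs

We use repeatedly that $\rho_\tau(u)\ge\gamma u$ for $\gamma\in[\tau-1,\tau]$, with equality exactly when $\gamma\in\partial\rho_\tau(u)$.

### A.1 Elementary properties of networks

Let $\bar F\in\mathbb R^L$ contain the column means of $F$. The rescaling in part (a) below is standard (Neyshabur et al., 2015).

**Lemma 1.**

- *(a) A global minimizer of (1) exists. Each one minimizes $\mathcal L+\lambda DR^{2/D}/2$, and is constant if $R=0$.*
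- *(b) For $\beta\in\mathbb R^p$ and $a\in\mathbb R^L$, some network has $F=\mathbf 1_na^\top+X\beta\mathbf 1_L^\top$ and $R=\sqrt L\|\beta\|_2$. It is loss-blind if the entries of $a$ are equal.*
- *(c) If $D\ge2$, then $\|\Pi F\|_*\le\|X\|_{\rm op}R$.*
- *(d) $n\|\bar F-f(0)\|_2^2\le\|K\|_{\rm op}R^2-\|\Pi F\|_F^2$. In the random model, $\mathbb E_*\|f(x_*)-f(0)\|_2^2\le R^2/p$.*

*Proof.* (a) If a unit has preactivations of one sign on all training inputs, shift its bias until one of them is zero and compensate in the next bias. This does not change $F$. Doing so layer by layer bounds the hidden biases in terms of the weights, and the loss bounds $d_D$. Existence follows by compactness.

The penalty is at least $\lambda DR^{2/D}/2$ by the arithmetic–geometric mean inequality. If $R>0$, positive homogeneity lets us equalize the layer norms without changing $f$ or $R$, which gives equality. If $R=0$, then $f$ is constant and can be represented with zero weights.

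(b) Use one unit per layer, with weights $\beta,1,\dots,1,\mathbf 1_L^\top$ and with hidden biases that make all training preactivations positive. For $D=1$, take $W_1=\beta\mathbf 1_L^\top$.

(c) Since $\sigma$ is 1-Lipschitz,
$$\|\phi_{D-1}(x)-\phi_{D-1}(x')\|_2\le\|W_1^\top(x-x')\|_2\prod_{1<k<D}\|W_k\|_F.\tag{4}$$
Writing $U_i$ for the rows of $U$, we have $\|\Pi U\|_F^2=n^{-1}\sum_{i<j}\|U_i-U_j\|_2^2$. Hence $\|\Pi U\|_F\le\|X\|_{\rm op}\prod_{k<D}\|W_k\|_F$. Finally, $\|\Pi UW_D\|_*\le\|\Pi U\|_F\|W_D\|_F$.

(d) Likewise, $\|f(x)-f(0)\|_2\le\|W_1^\top x\|_2\prod_{k>1}\|W_k\|_F$. Summing squares over the training inputs gives $\|\Pi F\|_F^2+n\|\bar F-f(0)\|_2^2\le\|K\|_{\rm op}R^2$. The second bound follows from $\mathbb Ex_*x_*^\top=I_p/p$. ∎

### A.2 Proof of Theorem 1

In case (a), $(\alpha_\kappa,\beta_\kappa)$ is optimal at level $\tau_\ell$ exactly when (2) has a solution at that level. Since $X^\top$ is injective, that solution must be $g$. Optimality at all levels therefore means that zero is a transfer, and $X^\top H=0$ is equivalent to $H=0$. A pair that is optimal at all levels also minimizes the average objective, so it is a ridge fit at $\bar\tau$.

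In case (b), we use the identity $\|B\|_*=\min(\|W_1\|_F^2+\|W_2\|_F^2)/2$ over factorizations $B=W_1W_2$ of inner dimension at least $\operatorname{rank}B$ (Srebro et al., 2004). For the identity activation, it shows that (1) has the same optimal value and optimal fitted matrices as
$$\min_{a,B}\ \mathcal L+\lambda\|B\|_*,\qquad F=\mathbf 1_na^\top+XB.\tag{5}$$
The same holds for any $\sigma$ when $K=I_n$. Large hidden biases reproduce every linear network on the training inputs. Conversely, $B=X^\top\Pi F$ reproduces any network, with $\|B\|_*\le R$ by Lemma 1(c).

Put $u=\beta_\kappa/\|\beta_\kappa\|_2$. By Watson (1992), the subdifferential of $\lambda\|\cdot\|_*$ at $\beta_\kappa\mathbf 1_L^\top$ is
$$\{\mu u\mathbf 1_L^\top+M:\ M^\top u=0,\ M\mathbf 1_L=0,\ \|M\|_{\rm op}\le\lambda\},$$
where we used $\lambda/\sqrt L=\mu$. The candidate solves (5) exactly when this set contains $X^\top G$ for some $G$ with $G_{i\ell}\in\partial\rho_{\tau_\ell}(e_i)$ and $G^\top\mathbf 1_n=0$.

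For such a $G$, multiplication by $\mathbf 1_L$ and injectivity give $G\mathbf 1_L=Lg$. Then $H=G-g\mathbf 1_L^\top$ is a transfer with $X^\top H=M$. Conversely, a transfer with $\|X^\top H\|_{\rm op}\le\lambda$ gives such a $G=g\mathbf 1_L^\top+H$, and Lemma 1(b) supplies the loss-blind network.

Finally, a nonconstant loss-blind minimizer gives a solution $B=\beta\mathbf 1_L^\top\ne0$ of (5) with equal intercepts. It minimizes $L\sum_i\rho_{\bar\tau}+\lambda\sqrt L\|\beta\|_2$, whose optimality condition is (2) with $\kappa=\lambda/(\sqrt L\|\beta\|_2)$. ∎

### A.3 Proof of Theorem 2

Bounding Lipschitz maps through a graph Laplacian is a device from the theory of metric embeddings (Linial et al., 1995). Here the Laplacian is built from the ridge fit. Put
$$P=\Pi-zz^\top,\qquad A=gg^\top/\mu^2+\theta P,\qquad G=g\mathbf 1_L^\top+H.$$

*Step 1: three properties of $A$.* First, $A\mathbf 1_n=0$, and (C2) says that $A_{ij}\le0$ for $i\ne j$. Hence
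$$\operatorname{tr}(U^\top AU)=\sum_{i<j}|A_{ij}|\,\|U_i-U_j\|_2^2,$$
and the same identity holds with $XW_1$ in place of $U$.

Second, $X^\top AX=uu^\top+\theta X^\top PX$ with $u=\beta_\kappa/\|\beta_\kappa\|_2$. The last term has norm at most one and annihilates $u$, so $X^\top AX\preceq I_p$. Together with (4), these two properties give
$$\operatorname{tr}(U^\top AU)\le\prod_{k<D}\|W_k\|_F^2.$$

Third, $GG^\top=Lgg^\top+HH^\top$ and $H=PH$. Therefore
$$L\mu^2\operatorname{tr}(U^\top AU)-\|U^\top G\|_F^2\ge(\theta L\mu^2-\|H\|_{\rm op}^2)\|PU\|_F^2\ge0.\tag{6}$$

*Step 2: the lower bound.* Since $\sqrt L\mu=\kappa R_\kappa$, Step 1 gives
$$\langle G,UW_D\rangle\le\|U^\top G\|_F\|W_D\|_F\le\kappa R_\kappa R.\tag{7}$$
Since $G^\top\mathbf 1_n=0$ and $G\mathbf 1_L=Lg$,
$$\mathcal L\ge\langle G,y\mathbf 1_L^\top-F\rangle=Lg^\top y-\langle G,UW_D\rangle.\tag{8}$$
By (2), $\mathcal L_\kappa=Lg^\top e=Lg^\top y-\kappa R_\kappa^2$. This proves (3).

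*Step 3: equality.* A global minimizer with $R=R_\kappa$ has $\mathcal L\le\mathcal L_\kappa$ by Lemma 1(a,b). Thus (7) and (8) are equalities, and the left side of (6) is zero. By (C1), $PU=0$, so the columns of $U$ lie in the span of $\mathbf 1_n$ and $z$. It follows that $U^\top G=U^\top g\mathbf 1_L^\top$. Equality in the Cauchy–Schwarz step of (7) makes $W_D$ a multiple of this nonzero matrix, so the columns of $W_D$ are equal.

Equality in (8) gives $G_{i\ell}\in\partial\rho_{\tau_\ell}(y_i-F_{i\ell})$. At the index $i$ of (C3), this forces $F_{i\ell}=y_i$ for all $\ell$, so the head intercepts are equal. Also $e_i=0$.

The common fitted vector and $\alpha_\kappa\mathbf 1_n+X\beta_\kappa$ both lie in the span of $\mathbf 1_n$ and $z$. They have the same inner product $\kappa R_\kappa^2/L$ with $g$, and they agree at coordinate $i$. Since $g^\top\mathbf 1_n=0\ne g^\top z$, they are equal. ∎

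### A.4 The ridge path and proof of Proposition 1

By translation and rescaling, we assume from now on that $\mathbb Ey_i=0$ and $s=1$. Bounds written with $o(\cdot)$, $O(\cdot)$, or a constant $C$ hold with probability tending to one.

Put $\Gamma=K-I_n$ and $\varepsilon=\|\Gamma\|_{\rm op}$. We use the following standard facts.

- $\varepsilon=O(\sqrt{n/p})$ (Vershynin, 2018, Theorem 4.6.1).
- For fixed $w$, $\mathbb P(|x_i^\top w|>t\|w\|_2/\sqrt p)\le2e^{-t^2/C}$ (Vershynin, 2018, Theorem 2.6.3).
- $\|y\|_\infty=O(\sqrt{\log n})$ and $\sum_iy_i^4=O(n)$.
- The empirical law of $y$ converges to that of $Z$ in the quadratic Wasserstein distance.

Let $\psi_\kappa(y)=\operatorname{clip}_\kappa(y-a_\kappa)$ and $r_\kappa^2=\mathbb E\psi_\kappa(Z)^2$. The functions $a_\kappa$ and $r_\kappa$ are continuous on $[0,\infty)$, with $r_0=1$ and $0<r_\kappa<1$ for $\kappa>0$. Put $b=g/\kappa$, so that $\beta_\kappa=X^\top b$.

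**Lemma 2.** *Fix $\kappa_1<\infty$ and let $n/p\to0$. Uniformly over $0<\kappa\le\kappa_1$,*
$$\alpha_\kappa=a_\kappa+o(1),\qquad \|b-\psi_\kappa(y)\|_2=o(\sqrt n),$$
$$R_\kappa/\sqrt{nL}=r_\kappa+o(1),\qquad \mathcal L_\kappa/(nL)=\mathbb E\rho_{\bar\tau}\{Z-a_\kappa-\psi_\kappa(Z)\}+o(1).$$
*If $n\log^2n/p\to0$, then also $\|\Gamma b\|_\infty=O(\sqrt{n\log n/p})$ and $\|b-\psi_\kappa(y)\|_\infty=o(1)$.*

*Proof.* For $\varepsilon\le1/2$, the map $b\mapsto\operatorname{clip}_\kappa(y-\alpha\mathbf 1_n-\Gamma b)$ is a contraction. Call its fixed point $b(\alpha,\kappa)$. The fixed-point equation says that $\kappa b_i\in\partial\rho_{\bar\tau}\{y_i-\alpha-(Kb)_i\}$, so $g/\kappa=b(\alpha_\kappa,\kappa)$.

For two intercepts $\alpha,\alpha'$ with fixed points $b,b'$, monotonicity of the subdifferential gives
$$(\alpha-\alpha')\mathbf 1_n^\top(b-b')\le-(b-b')^\top K(b-b')\le0.$$
Thus $\mathbf 1_n^\top b(\alpha,\kappa)$ is nonincreasing in $\alpha$, and it vanishes at $\alpha_\kappa$.

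Restrict to $|\alpha|\le1+\max_{\kappa\le\kappa_1}|a_\kappa|$. Then $\|b(\alpha,\kappa)\|_2\le2\|y-\alpha\mathbf 1_n\|_2=O(\sqrt n)$, and $b(\alpha,\kappa)$ is within $O(\varepsilon\sqrt n)$ of $\operatorname{clip}_\kappa(y-\alpha\mathbf 1_n)$. Hence $n^{-1}\mathbf 1_n^\top b(\alpha,\kappa)$ converges uniformly to $\mathbb E\operatorname{clip}_\kappa(Z-\alpha)$. This limit is jointly continuous, including at $\kappa=0$, and strictly decreasing in $\alpha$. The roots therefore converge uniformly. The next three claims follow from $\|\beta_\kappa\|_2^2=b^\top Kb$ and $e=y-\alpha_\kappa\mathbf 1_n-Kb$.

For the coordinate bound, we leave one observation out, as in El Karoui et al. (2013). Fix $(\alpha,\kappa)$. Let $b^{(i)}$ be the fixed point computed without observation $i$, set to zero if $\|\Gamma_{-i,-i}\|_{\rm op}>1/2$. It is independent of $x_i$. Comparing the two contractions gives $\|b_{-i}-b^{(i)}\|_2\le2\varepsilon|b_i|$, and hence
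$$|(\Gamma b)_i|\le2\varepsilon|b_i|+|x_i^\top X_{-i}^\top b^{(i)}|.$$

Take a grid of mesh $1/n$ in $(\alpha,1/\kappa)$ with $1/\kappa\le n$. It has $O(n^3)$ points. By the sub-Gaussian tail bound and a union bound, the last term is $O(\sqrt{n\log n/p})$ for all $i$ and all grid points. Since $|b_i|\le|y_i-\alpha|+|(\Gamma b)_i|$, the bound on $\|\Gamma b\|_\infty$ holds on the grid.

The fixed point is $2\sqrt n$-Lipschitz in each of $\alpha$ and $1/\kappa$. It does not depend on $\kappa$ when $1/\kappa\ge n$, because no clipping occurs. The bound thus extends to all parameters. Finally, $|b_i-\psi_\kappa(y_i)|\le|\alpha_\kappa-a_\kappa|+|(\Gamma b)_i|$. ∎

*Proof of Proposition 1.* Since $\mathbf 1_n^\top b=0$, the fitted values $\alpha_{\kappa_n}\mathbf 1_n+Kb$ have mean $a_\kappa+o(1)$. Also $\|\Pi F\|_F^2=R_{\kappa_n}^2+o(n)$. By Lemma 1(d), $\mathbb E_*\{f_\ell(x_*)-a_\kappa\}^2\to0$, and the claim follows because $\Phi$ is continuous. The ridge fit itself is the case $D=1$. ∎

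### A.5 Construction of the certificate

Put $\omega=\tau_1\wedge(1-\tau_L)$.

**Lemma 3.** *Let $n\log^2n/p\to0$. There is $\kappa_0>0$, depending only on the levels and the law of $Z$, such that with probability tending to one every $\kappa\le\kappa_0$ is certified. If $\bar\tau=1/2$, one may take any $\kappa_0$ with $\mathbb E(\kappa_0|Z|\wedge\frac12)<\omega$.*

*Proof.* All estimates are uniform over $\kappa\le\kappa_1$, for a fixed $\kappa_1$.

*Step 1: condition (C2).* We have $g/\mu=b/\|\beta_\kappa\|_2$ and $z=(b+\Pi\Gamma b)/\|b+\Pi\Gamma b\|_2$. Both denominators equal $\{1+O(\varepsilon)\}\|b\|_2$, which is of exact order $\sqrt n$. Moreover, $\|b\|_\infty=O(\sqrt{\log n})$ and $\theta=1+O(\varepsilon)$. Lemma 2 gives
$$\max_{i,j}|g_ig_j/\mu^2-\theta z_iz_j|=O(n^{-1}\sqrt{n/p}\,\log n)=o(1/n),$$
which implies (C2).

*Step 2: a correction vector.* Fix $\eta\in(0,\omega]$. Put $y_0=\eta/(3\kappa_1)$ and $S_\pm=\{i:y_0\le\pm(y_i-a_\kappa)\le2y_0\}$. Each set has at least $n/C$ elements. On $S_\pm$, Lemma 2 shows that $|g_i|\le\eta$ and that $\pm\sqrt n\,z_i$ lies between two positive constants.

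Given $h^0\in\mathbb R^n$, we seek $\zeta$ that is constant on each of $S_\pm$, zero elsewhere, and makes $h=h^0+\zeta$ orthogonal to $\mathbf 1_n$ and $z$. After division by $n$ and $\sqrt n$, these two equations have bounded coefficients and a determinant bounded away from zero. Hence $\zeta$ exists, and
$$\|\zeta\|_\infty\le C\big(|\mathbf 1_n^\top h^0|/n+|z^\top h^0|/\sqrt n\big).\tag{9}$$
We take $H=h\delta^\top$ with $\delta_\ell=\tau_\ell-\bar\tau$. Since $\partial\rho_{\tau_\ell}=\delta_\ell+\partial\rho_{\bar\tau}$, this is a transfer provided that
$$g_i-\delta_\ell(1-h_i)\in\partial\rho_{\bar\tau}(e_i)\quad\text{for all }i,\ell.\tag{10}$$

*Step 3: arbitrary levels.* Take $\kappa_1=1$, $\eta=\omega/2$, and $h_i^0=\mathbf 1(|g_i|>\omega/2)$. If $h_i^0=1$, then $\zeta_i=0$ and (10) holds. Otherwise $e_i=0$, and $g_i$ is at distance at least $\omega/2$ from both ends of every interval $[\tau_\ell-1,\tau_\ell]$.

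Furthermore, $\|h^0\|_2^2\le(2\kappa/\omega)^4\sum_ib_i^4\le C\kappa^4n$. By (9), $\|\zeta\|_\infty\le C\kappa^2$, and so $\|H\|_{\rm op}\le C\kappa^2\sqrt n$. In comparison, $\mu\ge\kappa\sqrt n/C$. Thus (10), (C1), and (C3) hold for all $\kappa$ below a constant $\kappa_0$.

*Step 4: mean level one half.* Here $a_\kappa=0$, $\psi_\kappa$ is odd, and $\Delta=\frac12-\omega$ equals $\max_\ell|\delta_\ell|$. Take $\kappa_1=\kappa_0$ and $\eta>0$ with $\mathbb E(\kappa_0|Z|\wedge\frac12)<\omega-3\eta$. Then $\|g\|_1/n\le\omega-2\eta$, so some $m\in[2\eta,\omega]$ makes
$$h_i^0=(|g_i|\vee m-\omega)/\Delta$$
sum to zero. We have $|\delta_\ell(1-h_i^0)|\le\frac12-|g_i|\vee m$, which vanishes whenever $e_i\ne0$. Hence $h^0$ satisfies (10), with slack at least $\eta$ on $S_\pm$.

Up to an additive constant, $\Delta h_i^0=\kappa\chi(b_i)$, where $\chi(u)=(|u|-m/\kappa)^+$ is even and 1-Lipschitz. By symmetry, $\mathbb E\psi_\kappa(Z)\chi\{\psi_\kappa(Z)\}=0$. Lemma 2 and Wasserstein convergence then give $z^\top h^0=o(\kappa\sqrt n)$, uniformly in $m$. By (9), $\|\zeta\|_\infty=o(\kappa)$, which proves (10) and (C3).

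Finally, $\Delta h^0$ is a centered 1-Lipschitz function of the $|g_i|$. Therefore
$$\Delta^2\|h^0\|_2^2\le\|g\|_2^2-\|g\|_1^2/n\le(1-1/C)\|g\|_2^2,$$
because $\mathbb E|\psi_\kappa(Z)|/r_\kappa$ is bounded away from zero. Since $\|H\|_{\rm op}\le\sqrt L\Delta\|h\|_2$ and $\mu=\{1+o(1)\}\|g\|_2$, condition (C1) follows. ∎

### A.6 Proof of Theorem 3

Put $\hat r=R/\sqrt{nL}$ and $\hat v=\mathcal L/(nL)$. By Lemma 1(a), global minimizers minimize $\hat v+\Lambda D\hat r^{2/D}/2$. The error terms below do not depend on $\lambda$.

We compare with two networks. The interpolating network from Lemma 1(b) has $\hat v=0$ and $\hat r=R_0/\sqrt{nL}=1+o(1)$, so every global minimizer has $R\le R_0$. The best constant network has normalized loss $\hat v_0=v_0+o(1)$. Replacing $F$ by its column means and using Lemma 1(c) shows that every network satisfies
$$\hat v\ge\hat v_0-2\hat r.\tag{11}$$

*Step 1: large minimizers.* Suppose that all $\kappa\le\kappa_1$ are certified. The map $\kappa\mapsto R_\kappa$ is continuous by uniqueness of $\beta_\kappa$, and it equals $R_0$ near zero. A global minimizer with $R\ge R_{\kappa_1}$ therefore has $R=R_\kappa$ for a certified $\kappa$. By Theorem 2, it has all the properties listed in (i).

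*Step 2: part (i).* Fix $\kappa_1\le\kappa_0$ so small that $v_1=\lim\mathcal L_{\kappa_1}/(nL)$ lies in $(0,v_0)$. By (3), a network with $R<R_{\kappa_1}$ has $\hat v\ge v_1-o(1)$. The interpolating network has objective $\{1+o(1)\}\Lambda D/2$. Thus Step 1 proves (i) with $\Lambda_-=2v_1/D$. Since $V_0(1)=0$, we have $\Lambda_-<2v_0/D\le\Lambda_+$.

*Step 3: part (ii).* The function $V_0$ is nonincreasing and 1-Lipschitz, as one sees by shrinking $\psi$ toward its mean. Also $V_0(0)>v_0$, because the levels have distinct quantiles. Hence $\Lambda_+<\infty$, and
$$\min_{0\le r\le2}\{V_0(r)+(\Lambda_++\eta)Dr^{2/D}/2\}>v_0.$$
By Lemma 1(c), the common fitted vector of a loss-blind minimizer has empirical standard deviation at most $(1+\varepsilon)\hat r$. Couple a uniformly chosen training response optimally with $Z$, and let $\psi(Z)$ be the conditional mean of the corresponding fitted value. Jensen's inequality gives $\hat v\ge V_0(\hat r)-o(1)$. For $\Lambda\ge\Lambda_++\eta$, the constant network is then strictly better, a contradiction.

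*Step 4: part (iii).* Letting $\kappa\downarrow0$ in Lemma 2 gives $\|a_c-y\|_\infty=o(1)$. The claims on $\bar\kappa$ follow, because $\max_i(\pm y_i)$ diverges and is asymptotic to $\sqrt{2\log n}$ in the normal case. In particular, $\bar\kappa$ is certified.

Let $\Lambda\le(1-\eta)\bar\kappa$. A global minimizer then has $\hat v=o(1)$. Applying (3) at fixed small $\kappa$ and using $r_\kappa\to1$ gives $R/R_0\to1$. At $\bar\kappa$, (3) reads
$$\mathcal L\ge\bar\kappa R_0(R_0-R).\tag{12}$$
By concavity, the penalty saved relative to the interpolating network is at most
$$\lambda R^{2/D-1}(R_0-R)=\{1+o(1)\}\Lambda R_0(R_0-R).$$
Hence $R=R_0$, and then $\mathcal L=0$.

Let $\Lambda\ge(1+\eta)\bar\kappa$. By (12), every interpolating network has $R\ge R_0$. At $\kappa=(1+\eta/2)\bar\kappa$, the interpolant does not solve the ridge problem, so
$$0\le\mathcal L_\kappa<\kappa(R_0^2-R_\kappa^2)/2\le\kappa R_0(R_0-R_\kappa).$$
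The network that reproduces this ridge fit saves at least $\lambda R_0^{2/D-1}(R_0-R_\kappa)=\{1+o(1)\}\Lambda R_0(R_0-R_\kappa)$ in penalty. It therefore beats every interpolating network.

*Step 5: part (iv).* If $R<R_{\kappa_1}$, then $\hat r\le1$. Step 2 and (11) give
$$\hat v_0-\hat v\le(2\hat r)\wedge(v_0-v_1/2)\le M_D\hat r^{2/D},\qquad M_D=2^{2/D}(v_0-v_1/2)^{1-2/D}.$$
Choose $D_0$ so that $M_D<v_0$ for $D\ge D_0$. Suppose that a global minimizer has $0<R<R_{\kappa_1}$. Comparison with the constant network forces $\Lambda D/2\le M_D$. Its objective is then at least
$$\hat v_0-(M_D-\Lambda D/2)\hat r^{2/D}\ge\hat v_0-M_D+\Lambda D/2,$$
which exceeds that of the interpolating network. Thus every minimizer is constant or covered by Step 1.

For $\Lambda\le\Lambda_+-\eta$, the definition of $\Lambda_+$ provides a fixed $\psi$ with
$$\mathbb E\rho_{\bar\tau}\{Z-\psi(Z)\}+(\Lambda_+-\eta)D\{\operatorname{Var}\psi(Z)\}^{1/D}/2<v_0.$$
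Lemma 1(b) with $\beta=X^\top K^{-1}\Pi\psi(y)$ gives a network whose heads all fit $\psi(y)$. By the law of large numbers, it beats every constant network. ∎

### A.7 Proof of Theorem 4

By the subsequence criterion for convergence in probability, we may fix a sequence of samples on which the facts of Section A.4 hold. We then argue for an arbitrary sequence of global minimizers. Their normalized losses are bounded, so $\bar F$ is bounded.

*Step 1: a lower bound.* Fix $t\in(0,\infty)$ and write $q,r,v,c$ for the values at $t$. Put $\gamma_1=f_t/(2t)$. Then $\mathbb E|\gamma_1(Z)|=t^{-1}\int_q^{q+t}(1-\Phi)\le\tau$, with equality when $t\le t_*$. Let $\gamma_2=|\gamma_1|\vee m-\tau$, where $m\in[0,\tau]$ makes $\mathbb E\gamma_2(Z)=0$ and $m=0$ when $t\le t_*$. Checking the intervals with endpoints $\pm q$ and $\pm(q+t)$ shows that
$$(\gamma_1-\gamma_2)(y)\in\partial\rho_\tau\{y-f_t(y)+q\},\qquad(\gamma_1+\gamma_2)(y)\in\partial\rho_{1-\tau}\{y-f_t(y)-q\}.$$
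Each of the heads $f_t\mp q$ has expected loss $v$. Hence $v=\mathbb EZ\gamma_1(Z)-cr$.

Let $F_1,F_2$ be the columns of $F$, and define the $n\times2$ matrices
$$N=n^{-1/2}[\gamma_1(y),\gamma_2(y)],\qquad M=n^{-1/2}\,\Pi[(F_1+F_2)/2,\,(F_2-F_1)/2].$$
Since $\gamma_1$ is odd and $\gamma_2$ is even, $N^\top N\to\operatorname{diag}(c^2,c_2^2)$, where $c_2^2\le\operatorname{Var}|\gamma_1(Z)|<c^2$. Lemma 1(c) gives $\|M\|_*\le(1+\varepsilon)\hat r$. Bounding the two losses below with the slopes $\gamma_1\mp\gamma_2$, we obtain, for bounded $\bar F$ and $\hat r$,
$$\hat v\ge v+cr-\langle N,M\rangle-o(1)\ge v+c(r-\hat r)-o(1).\tag{13}$$

*Step 2: the limiting size.* For each $t'\in[0,\infty]$, Lemma 1(b) with $\beta=X^\top K^{-1}\Pi f_{t'}(y)$ gives a network with fitted values $f_{t'}(y)\mp q(t')$. It has $(\hat r,\hat v)\to(r(t'),v(t'))$. Substituting in (13) shows that the function $V$ defined by $V\{r(t)\}=v(t)$ has a supporting line of slope $-c(t)$ at $r(t)$. Thus $V$ is convex, and $V'\{r(t)\}=-c(t)$ because $c$ is continuous.

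Global minimizers have $\hat r\le1+o(1)$. Pass to a subsequence with $\hat r\to r(t)$ for some $t\in[0,\infty]$. Then $\liminf\hat v\ge v(t)$, by (13) for interior $t$, by (11) for $t=0$, and trivially for $t=\infty$. Comparison with the networks above shows that $t$ minimizes $J_\Lambda$ and that $\hat v\to v(t)$.

*Step 3: the limiting heads.* For $t\in(0,\infty)$, (13) now gives $\langle N,M\rangle\to cr$ and $\|M\|_*\to r$. Write a singular value decomposition $M=\sum_{j\le2}m_ju_jw_j^\top$. Then
$$\sum_jm_j(\|N\|_{\rm op}-u_j^\top Nw_j)\to0,$$
and every term is nonnegative. The singular values of $N$ are separated. So whenever $m_j$ stays away from zero, $u_jw_j^\top$ approaches the product of the leading singular vectors of $N$. Since $r\gamma_1/c=f_t$,
$$\|M-n^{-1/2}[f_t(y),0]\|_F\to0.$$
This also holds for $t=0$. The case $t=\infty$ does not occur, because $c(\infty)=0$ while the penalty has positive slope at $r=1$.

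The intercepts are unpenalized, so $\bar F_\ell$ is an empirical $\tau_\ell$-quantile of $y-\Pi F_\ell$. The empirical law of this vector converges to that of $Z-f_t(Z)$. This variable is a continuous nondecreasing odd function of $Z$, so its quantiles are unique. Since $\Phi^{-1}(1-\tau)\in[q,q+t]$, its quantiles at $\tau$ and $1-\tau$ are $-q$ and $q$. Hence $\bar F\to(-q,q)$.

Also $\|\Pi F\|_F^2=2n\|M\|_F^2=R^2+o(n)$. Lemma 1(d) gives $\mathbb E_*\|f(x_*)-\bar F\|_2^2\to0$, which proves the coverage limits in (iii). If $\Lambda>\Lambda_*$, every minimizer of $J_\Lambda$ has $t<t_*$ and thus $q>0$. This proves (ii).

*Step 4: exact equality.* Let $t$ and $t'$ minimize $J_\Lambda$ and $J_{\Lambda'}$, with $\Lambda<\Lambda'$. Adding the two optimality inequalities gives $t\ge t'$. This monotonicity implies uniqueness for all but countably many $\Lambda$. An interior minimizer satisfies
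$$c(t)=\Lambda r(t)^{2/D-1},\tag{14}$$
so $t_*$ is a minimizer for at most one $\Lambda$.

For $\Lambda<\Lambda_*$, the compact set of minimizers therefore lies in $(t_1,\infty]$ for some $t_1>t_*$. Put $\kappa_1=1/(2t_1)$. Then $\mathbb E(\kappa_1|Z|\wedge\frac12)<\tau$, so Lemma 3 certifies all $\kappa\le\kappa_1$. Since $r_{\kappa_1}=r(t_1)$, Step 2 shows that eventually $R>R_{\kappa_1}$. Step 1 of Section A.6 proves (i).

For $D=2$, the objective $V(r)+\Lambda r$ is convex, and (14) gives $\Lambda_*=c(t_*)$. ∎

### A.8 Proof of Corollary 1

Let $\varphi$ be the normal density. Put $\Psi(x)=\varphi(x)-x\{1-\Phi(x)\}$ and $\Psi_2(x)=1-\Phi(x)-x\Psi(x)$. For $t\le t_*$,
$$\tau t=\Psi(q)-\Psi(q+t),\qquad v=\tau q+\Psi(q+t),\qquad r^2=2\{\Psi_2(q)-\Psi_2(q+t)-2t\Psi(q+t)\}.$$
Evaluating these formulas at $\tau=0.1$ gives the following values. The first row is a limit, and the last row is $t=t_*$.

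| $q$ | $t$ | $r$ | $v$ | $c$ | $(v_0-v)/r$ |
|---|---|---|---|---|---|
| 1.2816 | 0 | 0 | 0.1755 | 0.2236 | 0.2236 |
| 0.5 | 1.955 | 0.6313 | 0.0523 | 0.1615 | 0.1952 |
| 0.2 | 3.068 | 0.8466 | 0.0201 | 0.1380 | 0.1835 |
| 0 | 3.989 | 0.9999 | 0.0000 | 0.1253 | 0.1755 |

The last row gives $\Lambda_*$ for $D=2$.

Let $D\ge3$, and suppose that $t\in(0,t_*]$ minimizes $J_\Lambda$. Combining (14) with $J_\Lambda(t)\le v_0$ gives
$$\frac{v_0-v}{cr}\ge\frac D2\ge\frac32.$$
By convexity of $V$, both $c$ and $(v_0-v)/r$ are nonincreasing in $t$. On the three intervals of the table, the left side is therefore less than $1.39$, $1.42$, and $1.47$, respectively. This is a contradiction, so every minimizer of $J_\Lambda$ equals $0$ or exceeds $t_*$.

Along a subsequence with limit $t>t_*$, the networks are eventually loss-blind, as in Step 4 of Section A.7. Along a subsequence with limit $t=0$, we have $\hat r\to0$. Comparison with the constant network and (11) give $\{\Lambda+o(1)\}D\hat r^{2/D}/2\le2\hat r$, which forces $\hat r=0$ eventually.

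Finally, a minimizer in $[t_*,\infty]$ exists exactly when $J_\Lambda\le v_0$ somewhere on that interval. Hence
$$D\Lambda_*=2\sup_{t\ge t_*}\frac{v_0-v(t)}{r(t)^{2/D}}\in\Big[2v_0,\ \frac{2v_0}{r(t_*)}\Big],$$
and both endpoints round to $0.351$. ∎
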